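# Strong convergence for continuous pseudo-monotone variational inequalities with relative errors below $1/\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study solvable variational inequalities in a real Hilbert space whose operator is only continuous and pseudo-monotone. Each evaluation of the operator may carry an arbitrary error of size at most $\sigma$ times the residual, plus a vanishing absolute error; both bounds are known. For every $\sigma<1/\sqrt2$ we construct a projection method that converges strongly to a solution. The limit can be made exactly the viscosity solution if $\sigma=0$ or if the space is finite-dimensional. The threshold is sharp: for $\sigma\ge1/\sqrt2$, no deterministic method converges to a solution for all uniformly continuous pseudo-monotone operators on $\mathbb R^2$ that have a zero. Our method searches exhaustively, and no efficiency is claimed for it.

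**Keywords** Hilbert space · Projection method · Pseudo-monotone operator · Relative error · Strong convergence

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. We consider the problem of finding $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C,\tag{1}$$
and we write $S$ for its solution set.

Korpelevich's extragradient method [1] treats (1) for monotone Lipschitz operators. Iusem [2] replaced the Lipschitz constant by a line search. For pseudo-monotone, uniformly continuous operators with a weak continuity property, strong convergence was obtained by Vuong and Shehu [3] and by Reich et al. [4]. The latter used the viscosity technique of Moudafi [5].

Our starting point is the following method of Xie, Wu and Liu [6], in which $f:C\to C$ is a contraction:
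$$\begin{cases}w_n=(1-\alpha_n)x_n+\alpha_nx_1,\\ r_n=w_n-P_C(w_n-\tau_nAw_n),\quad y_n=w_n-\tau_nr_n,\\ C_n=\{x\in C:\langle Ay_n,x-w_n\rangle+\frac\mu2\|r_n\|^2\le0\},\\ x_{n+1}=\beta_nf(w_n)+(1-\beta_n)P_{C_n}w_n.\end{cases}\tag{2}$$
Here $\tau_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which $\tau_n\langle Aw_n-Ay_n,r_n\rangle\le\frac\mu2\|r_n\|^2$. Suppose that $S\ne\emptyset$ and that $A$ is pseudo-monotone, uniformly continuous and sequentially weakly continuous. Then, for suitable parameters, [6, Theorem 1] gives strong convergence to the *viscosity solution* $p=P_Sf(p)$.

Other authors have relaxed the assumptions on $A$. Wang et al. [7] allow quasi-monotone uniformly continuous operators, and prove strong convergence under additional conditions. Ye and He [8], in finite dimensions, and Deng et al. [9], for weak-to-strong continuous operators, replace monotonicity by solvability of the dual problem. Díaz Millán [10] treats maximal monotone operators without uniform continuity, given an oracle that approximately maximizes the Minty gap. All these results use exact values of $A$.

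In this paper the $n$-th evaluation, made at $y_n\in C$, returns only a vector $b_n$ with
$$\|b_n-Ay_n\|\le\sigma\operatorname{res}(y_n)+\delta_n,\qquad\operatorname{res}(y):=\operatorname{dist}(0,Ay+N_C(y)),\tag{3}$$
where $N_C$ is the normal cone and $\delta_n\to0$. For $C=H$ we have $\operatorname{res}(y)=\|Ay\|$, so $\sigma$ is the usual relative error. It is fixed, and the errors may be chosen adversarially.

Relative gradient errors are classical in minimization [11]. For strongly monotone Lipschitz operators, Vasin et al. [12] analyze gradient and extragradient steps with a tolerance that decreases with the condition number. The hybrid method of Solodov and Svaiter [13] allows relative errors in a proximal subproblem, but uses exact points of the graph. Method (2) can diverge for any $\sigma>0$ (Example 1).

We prove the following results for continuous pseudo-monotone $A$ with $S\neq\emptyset$. Uniform continuity, weak continuity and boundedness on bounded sets are not assumed.

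1. For every known $\sigma<1/\sqrt2$, a new method converges strongly to a solution in any Hilbert space. For $\sigma=0$ it finds $p$, and for small $\sigma$ its limit can be placed within $O(\sigma)$ of $p$ (Theorem 1).
2. In finite dimensions, a variant converges to $p$ itself for every known $\sigma<1/\sqrt2$ (Theorem 2). In general Hilbert spaces no deterministic method can do this for $\sigma>0$ (Example 2).
3. For $\sigma\ge1/\sqrt2$, every deterministic method fails on some problem in $\mathbb R^2$ that satisfies the assumptions of [6] (Theorem 3).

To our knowledge, neither convergence at a fixed relative error for this class nor the threshold was known. The price is that our method, unlike (2), samples a dense set and stores all its evaluations.

Several ingredients come from earlier work. All past cuts are also kept in [8, 9], and exhaustive nets appear in [10]. Our key lemma uses subproblems on balls, as the ball-proximal method [14] does for minimization. We handle the constraint through Robinson's normal map [15]. Choosing the first candidate not yet refuted is Gold's identification by enumeration [16]. The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [17].

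## 2 Preliminaries

An operator $A:C\to H$ is *pseudo-monotone* if
$$\langle Ax,y-x\rangle\ge0\ \Rightarrow\ \langle Ay,y-x\rangle\ge0,\quad\forall x,y\in C.$$
Monotone operators have this property, and it is preserved under multiplication by a positive function.

For $y\in C$, let $N_C(y)=\{\nu:\langle\nu,x-y\rangle\le0,\ \forall x\in C\}$. The metric projection $P_C$ is nonexpansive, and $y=P_Cz$ if and only if $z-y\in N_C(y)$. Hence $\|y-P_C(y-Ay)\|\le\operatorname{res}(y)$, so (3) also covers errors relative to the natural residual.

We write $\angle(v,w)\in[0,\pi]$ for the angle between nonzero vectors; angles satisfy the triangle inequality. We put $\mathbb R_+w=\{tw:t\ge0\}$, $[t]_+=\max\{t,0\}$ and $\operatorname{dist}(x,\emptyset)=\infty$.

**Lemma 1** ([18]) *Let $A:C\to H$ be continuous and pseudo-monotone. A point $x^*\in C$ solves (1) if and only if $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$. In particular, $S$ is closed and convex.*

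**Lemma 2** ([19]) *If, in addition, $C$ is bounded, then (1) has a solution.*

The next lemma is the sum rule for normal cones in the case of a ball.

**Lemma 3** ([20]) *Let $K$ be a closed convex subset of a Hilbert space, and let $B$ be the closed ball with center $x\in K$ and radius $R>0$. For $y\in K\cap B$, every element of $N_{K\cap B}(y)$ has the form $\nu+\lambda(y-x)$ with $\nu\in N_K(y)$ and $\lambda\ge0$, where $\lambda=0$ if $\|y-x\|<R$.*

**Lemma 4** *If $v\ne0$ and $\|w-v\|\le s\|v\|$ with $s<1$, then $w\ne0$ and $\angle(v,w)\le\arcsin s$. Consequently $\operatorname{dist}(w,\mathbb R_+v)\le s\|w\|$.*

*Proof* Clearly $w\neq0$. Squaring the hypothesis gives
$$2\langle v,w\rangle\ge\|w\|^2+(1-s^2)\|v\|^2\ge2\sqrt{1-s^2}\,\|v\|\|w\|.\qquad\square$$

## 3 Main results

### 3.1 Strong convergence

We work under the following conditions.

**(C1)** $C\subset H$ is nonempty, closed and convex, and $S\ne\emptyset$.

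**(C2)** $A:C\to H$ is continuous and pseudo-monotone.

**(C3)** $f:C\to C$ is a contraction with coefficient $\rho\in[0,1)$.

**(C4)** The evaluations satisfy (3), where $\sigma\in[0,1/\sqrt2)$ and $\delta_n\ge0$ are known and $\delta_n\to0$. The maps $P_C$ and $f$ are evaluated exactly.

Let $p$ be the unique fixed point of $P_S\circ f$, and put
$$D=\|f(p)-p\|,\qquad\theta=\arcsin\sigma,\qquad c=\cos2\theta=1-2\sigma^2>0.$$

---

**Algorithm 1** Projection method with inexact evaluations

**Initialization:** Choose $\varepsilon\ge0$, with $\varepsilon>0$ if $\sigma>0$. Set $n=1$.

**Step 1.** Choose $z_n\in H$ according to (C5) below. Compute $y_n=P_Cz_n$, obtain $b_n$, and set
$$w_n=b_n+z_n-y_n,\qquad g_n=f(y_n)-y_n,$$
$$s_n=\begin{cases}\min\Big\{1,\ \sigma+\dfrac{2\delta_n}{\|w_n\|-\delta_n}\Big\},&\text{if }\|w_n\|>\delta_n,\\1,&\text{otherwise,}\end{cases}\qquad\theta_n=\arcsin s_n.$$

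**Step 2.** Define
$$h_n(x)=\|x-y_n\|\cos\big(\angle(w_n,x-y_n)+\theta_n\big)$$
if $s_n<1$ and $x\ne y_n$, and $h_n(x)=0$ otherwise. Put $\ell_n=\max\{0,h_1,\dots,h_n\}$.

**Step 3.** For $i\le n$, put
$$a_i=\big[\operatorname{dist}(g_i,\mathbb R_+w_i)+(s_i-2\sigma)\|g_i\|\big]_+,\qquad\Phi_n(i)=\ell_n(y_i)+a_i.$$
Let $i_0(n)$ be the least $i\le n$ with $\Phi_n(i)\le\max\{\varepsilon,\min_{j\le n}\Phi_n(j)\}$.

**Step 4.** For $k=1,\dots,n$, let $i_k(n)$ be the least $i\le n$ with
$$\ell_n(y_i)\le2^{-k}\varepsilon,\qquad\|y_i-y_{i_{k-1}(n)}\|\le2^{2-k}\varepsilon/c.$$
If there is no such $i$, put $i_k(n)=i_{k-1}(n)$.

Output $x_n=y_{i_n(n)}$, increase $n$ by one, and return to **Step 1**.

---

The points $z_n$ are subject to one condition.

**(C5)** There is a closed subspace $V\subset H$ containing all $z_n,y_n,b_n,f(y_n)$, such that every point of $V$ is a strong cluster point of $\{z_n\}$.

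**Remark 1**

1. Condition (C5) can always be arranged. If $H$ is separable, take $V=H$ and list a countable dense set so that each element occurs infinitely often.
2. For general $H$, put $(e_{3n-2},e_{3n-1},e_{3n})=(y_n,b_n,f(y_n))$. Fix a list $q^1,q^2,\dots$ in which each finitely supported rational sequence occurs infinitely often, and take $z_n=\sum_{j\le3(n-1)}q^n_je_j$. Then (C5) holds with $V$ the closed span of $\{e_j\}$.
3. Each iteration uses one evaluation of $A$, one of $f$, one projection and finitely many explicit comparisons. The function $\ell_n$ is a lower bound for the distance to $S$. Step 3 looks for a point resembling the viscosity solution, and Step 4 corrects it on geometrically decreasing scales.

From now on we write
$$S_V=S\cap V,\qquad\ell=\sup_n\ell_n,\qquad\Phi(i)=\ell(y_i)+a_i,\qquad v_n=Ay_n+z_n-y_n.$$
By (C5) and continuity, $P_C(V)\subset V$, $f(C\cap V)\subset C\cap V$, and every point of $C\cap V$ is a cluster point of $\{y_n\}$.

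**Lemma 5** *Assume (C1)–(C4). For every $n$,*
$$\langle v_n,\bar x-y_n\rangle\le0,\quad\forall\bar x\in S,\tag{4}$$
$$\operatorname{dist}(g_n,\mathbb R_+v_n)\le2\sigma\|g_n\|+a_n.\tag{5}$$
*If $s_n<1$, then $v_n,w_n\ne0$ and $\angle(v_n,w_n)\le\theta_n$. Moreover, $\ell(x)\le\operatorname{dist}(x,S)$ for all $x\in H$.*

*Proof* Since $z_n-y_n\in N_C(y_n)$, Lemma 1 gives (4). For the same reason $\operatorname{res}(y_n)\le\|v_n\|$, so
$$\|w_n-v_n\|\le\sigma\|v_n\|+\delta_n.\tag{6}$$
Suppose that $s_n<1$. By (6), $\|v_n\|\ge(\|w_n\|-\delta_n)/2>0$, and therefore $\|w_n-v_n\|\le s_n\|v_n\|$. Lemma 4 gives the bound on the angle.

The projection of $g_n$ onto $\mathbb R_+w_n$ has norm at most $\|g_n\|$. Hence Lemma 4 also gives
$$\operatorname{dist}(g_n,\mathbb R_+v_n)\le\operatorname{dist}(g_n,\mathbb R_+w_n)+s_n\|g_n\|.$$
This inequality is trivial when $s_n=1$, so (5) holds in both cases.

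Finally, suppose that $h_n(x)>0$. Then $s_n<1$ and
$$\angle(v_n,x-y_n)\le\angle(w_n,x-y_n)+\theta_n<\pi/2.$$
For $\bar x\in S$, (4) yields
$$h_n(x)\le\frac{\langle v_n,x-y_n\rangle}{\|v_n\|}\le\frac{\langle v_n,x-\bar x\rangle}{\|v_n\|}\le\|x-\bar x\|.\qquad\square$$

The next lemma is the key step. On each sphere around $x$ that is too small to reach $S_V$, there is a point near which the observed directions point towards $x$, up to the angle $\theta$.

**Lemma 6** *Assume (C1)–(C5). Let $x\in C\cap V$ and $0<R<\operatorname{dist}(x,S_V)$. Then there are $y\in C\cap V$ and a subsequence $\{n_k\}$ such that*
$$\|x-y\|=R,\qquad\langle x-y,\bar x-y\rangle\le0,\quad\forall\bar x\in S_V,\tag{7}$$
$$y_{n_k}\to y,\qquad s_{n_k}\to\sigma,\qquad\limsup_{k\to\infty}\angle(w_{n_k},x-y)\le\theta.\tag{8}$$

*Proof* Let $B$ be the closed ball with center $x$ and radius $R$. By Lemma 2, the variational inequality for $A$ on $C\cap V\cap B$ has a solution $y$. Thus $-P_VAy$ is normal to this set at $y$. Applying Lemma 3 in the space $V$, we find $\nu\in V$, normal to $C\cap V$ at $y$, and $\lambda\ge0$ such that $v:=Ay+\nu$ satisfies
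$$P_Vv=\lambda(x-y).\tag{9}$$
Here $\lambda=0$ if $\|x-y\|<R$.

Put $z=y+\nu\in V$. Since $P_Cz\in V$, we have $P_Cz=P_{C\cap V}z=y$, and so $\nu\in N_C(y)$. It follows that $v\ne0$, because otherwise $y\in S_V$, contrary to the choice of $R$.

By (C5), there is a subsequence with $z_{n_k}\to z$. Continuity gives $y_{n_k}\to y$ and $v_{n_k}\to v$. By (6), $\liminf_k\|w_{n_k}\|\ge(1-\sigma)\|v\|>0$, and hence $s_{n_k}\to\sigma$.

For large $k$, the unit vectors $u_k=w_{n_k}/\|w_{n_k}\|$ are defined and belong to $V$. By Lemma 5,
$$\liminf_{k\to\infty}\langle u_k,P_Vv\rangle=\liminf_{k\to\infty}\langle u_k,v_{n_k}\rangle\ge\|v\|\cos\theta>0.\tag{10}$$
Thus $P_Vv\ne0$, which forces $\lambda>0$ and $\|x-y\|=R$. Dividing (10) by $\|P_Vv\|\le\|v\|$ and using (9), we obtain the last assertion of (8).

For $\bar x\in S_V$, Lemma 1 and $\nu\in N_C(y)$ give $\langle v,\bar x-y\rangle\le0$. Since $\bar x-y\in V$, (9) now gives (7). $\square$

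**Lemma 7** *Assume (C1)–(C5). Then $S_V\ne\emptyset$ and*
$$c\operatorname{dist}(x,S_V)\le\ell(x)\le\operatorname{dist}(x,S),\quad\forall x\in C\cap V.\tag{11}$$

*Proof* The upper bound is in Lemma 5. If $0<R<\operatorname{dist}(x,S_V)$, then (8) gives
$$\ell(x)\ge\liminf_{k\to\infty}h_{n_k}(x)\ge R\cos2\theta=cR.$$
Taking the supremum over $R$ proves the lower bound. Since $c>0$ and $\ell(y_1)<\infty$, the set $S_V$ is nonempty. $\square$

**Lemma 8** *Assume (C1)–(C5), and let $q$ be the fixed point of the contraction $P_{S_V}\circ f$ on $C\cap V$. If $f(q)\ne q$, there are indices $m_k$ such that*
$$y_{m_k}\to q,\qquad s_{m_k}\to\sigma,\qquad\limsup_{k\to\infty}\angle(w_{m_k},f(q)-q)\le\theta.\tag{12}$$
*In all cases, $\inf_i\Phi(i)=0$.*

*Proof* We distinguish two cases.

**Case 1** $f(q)=q$. Choose indices with $y_{m_k}\to q$. Then $a_{m_k}\le2\|g_{m_k}\|\to0$ and $\ell(y_{m_k})\le\|y_{m_k}-q\|\to0$.

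**Case 2** $d:=\|f(q)-q\|>0$. Note that $d=\operatorname{dist}(f(q),S_V)$. Apply Lemma 6 with $x=f(q)$ and $R<d$, and call the resulting point $y^R$. Taking $\bar x=q$ in (7), we get
$$\|y^R-q\|^2\le d^2-R^2.$$
Thus $y^R\to q$ as $R\uparrow d$, and a diagonal choice in (8) gives (12).

Now $g_{m_k}\to f(q)-q$, so
$$\limsup_{k\to\infty}\operatorname{dist}(g_{m_k},\mathbb R_+w_{m_k})\le\sigma d,\qquad(s_{m_k}-2\sigma)\|g_{m_k}\|\to-\sigma d.$$
Hence $a_{m_k}\to0$. As in Case 1, $\ell(y_{m_k})\to0$. $\square$

**Theorem 1** *Assume (C1)–(C5), and let $\{x_n\}$ be generated by Algorithm 1.*

*(i) If $\varepsilon>0$, then $\{x_n\}$ converges strongly to a point $x^*\in S$. If also $\kappa:=1-\rho-2\sigma(1+\rho)>0$, then*
$$\|x^*-p\|\le\frac{2\sigma D+\varepsilon}{\kappa}+\sqrt{\frac{D\varepsilon}{c\kappa}}+\frac{4\varepsilon}{c}.\tag{13}$$

*(ii) If $\sigma=\varepsilon=0$, then $\{x_n\}$ converges strongly to $p=P_Sf(p)$.*

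*Proof* The proof consists of four claims.

**Claim 1.** If $\varepsilon>0$, there are indices $j_0,j_1,\dots$ with $\Phi(j_0)\le\varepsilon$ and
$$\ell(y_{j_k})\le2^{-k}\varepsilon,\qquad\|y_{j_k}-y_{j_{k-1}}\|\le2^{2-k}\varepsilon/c\qquad(k\ge1),\tag{14}$$
such that, for each fixed $k\ge0$, we have $i_k(n)=j_k$ for all large $n$.

By Lemma 8, there is a least index $j_0$ with $\Phi(j_0)\le\varepsilon$. For $n\ge j_0$, the threshold in Step 3 equals $\varepsilon$, and $j_0$ passes the test. Each $i<j_0$ fails it for large $n$, because $\Phi_n(i)\uparrow\Phi(i)>\varepsilon$. Thus $i_0(n)=j_0$ eventually, and $\ell(y_{j_0})\le\varepsilon$.

Suppose that $j_{k-1}$ has been found. By (11), some $\bar x\in S_V$ satisfies $\|\bar x-y_{j_{k-1}}\|\le2^{1-k}\varepsilon/c$. Choose $i$ with $\|y_i-\bar x\|\le2^{-k}\varepsilon$. By (11) and the triangle inequality, (14) holds with $i$ in place of $j_k$.

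Let $j_k$ be the least index satisfying (14). For large $n$ we have $i_{k-1}(n)=j_{k-1}$, so $j_k$ passes the test in Step 4. Since $\ell_n\uparrow\ell$, each of the finitely many smaller indices eventually fails it. Hence $i_k(n)=j_k$ for large $n$.

**Claim 2.** If $\varepsilon>0$, then $x_n\to x^*$ for some $x^*\in S$ with $\|x^*-y_{j_0}\|\le4\varepsilon/c$.

By (14), $\{y_{j_k}\}$ is a Cauchy sequence, and its limit $x^*$ satisfies $\|x^*-y_{j_k}\|\le2^{2-k}\varepsilon/c$ for all $k\ge0$. By (11) and (14), $\operatorname{dist}(y_{j_k},S_V)\to0$, so $x^*\in S$.

Fix $k$. For $n\ge k$, Step 4 gives
$$\|x_n-y_{i_k(n)}\|\le\sum_{m>k}2^{2-m}\varepsilon/c=2^{2-k}\varepsilon/c.$$
By Claim 1, $\limsup_n\|x_n-x^*\|\le2^{3-k}\varepsilon/c$. Letting $k\to\infty$ proves the claim.

**Claim 3.** For every $i$,
$$\kappa\|y_i-p\|^2\le(2\sigma D+a_i)\|y_i-p\|+\langle f(p)-p,y_i-p\rangle,\tag{15}$$
and (13) holds if $\varepsilon>0$ and $\kappa>0$.

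Using (C3), and then (4) and (5), we get
$$\begin{aligned}(1-\rho)\|y_i-p\|^2&\le\langle(y_i-f(y_i))-(p-f(p)),y_i-p\rangle\\&=\langle g_i,p-y_i\rangle+\langle f(p)-p,y_i-p\rangle\\&\le(2\sigma\|g_i\|+a_i)\|y_i-p\|+\langle f(p)-p,y_i-p\rangle.\end{aligned}$$
Since $\|g_i\|\le D+(1+\rho)\|y_i-p\|$, this proves (15).

Now take $i=j_0$. Then $a_i\le\varepsilon$. From $p=P_Sf(p)$ and (11),
$$\langle f(p)-p,y_i-p\rangle\le\langle f(p)-p,y_i-P_Sy_i\rangle\le D\varepsilon/c.$$
Solving the quadratic inequality (15) and applying Claim 2, we obtain (13).

**Claim 4.** If $\sigma=\varepsilon=0$, then $x_n\to p$.

In this case Step 4 does not move the point, so $x_n=y_{i_0(n)}$. Put $\varphi_n=\min_{j\le n}\Phi_n(j)$. We have $\varphi_n\le\Phi(i)$ for $n\ge i$, and thus $\varphi_n\to0$ by Lemma 8. Step 3 and (15) give $\ell_n(x_n)\le\varphi_n$ and
$$(1-\rho)\|x_n-p\|^2\le\varphi_n\|x_n-p\|+\langle f(p)-p,x_n-p\rangle.\tag{16}$$
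In particular, $M:=\sup_n\|x_n-p\|<\infty$. If $D=0$, the claim follows at once.

Suppose that $D>0$, and put $u=(f(p)-p)/D$. Since $c=1$, (11) shows that the point $q$ of Lemma 8 satisfies $\|f(q)-q\|\le\operatorname{dist}(f(q),S)$. Hence $q=P_Sf(q)$, that is, $q=p$. By (12),
$$y_{m_k}\to p,\qquad\theta_{m_k}\to0,\qquad u_k:=w_{m_k}/\|w_{m_k}\|\to u.$$

Fix a large $k$. For $n\ge m_k$ we have $h_{m_k}(x_n)\le\varphi_n$. The cosine is $1$-Lipschitz, so
$$\langle u_k,x_n-y_{m_k}\rangle\le\varphi_n+\theta_{m_k}\|x_n-y_{m_k}\|.$$
Therefore
$$\limsup_{n\to\infty}\langle u,x_n-p\rangle\le M\|u-u_k\|+\theta_{m_k}M+(1+\theta_{m_k})\|y_{m_k}-p\|.$$
The right side tends to zero as $k\to\infty$. By (16), $x_n\to p$. $\square$

### 3.2 The exact viscosity solution

Under compactness, the bias in (13) can be removed for all $\sigma<1/\sqrt2$ by changing the output rule.

---

**Algorithm 2**

Perform **Steps 1** and **2** of Algorithm 1, and then the following step.

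**Step 3.** Put
$$d_n(x)=\min_{j\le n}\Big\{\|x-y_j\|+\frac{\ell_n(y_j)}c\Big\},\qquad R_n=1+\frac{\|g_1\|+\ell_n(y_1)/c}{1-\rho}.$$
Among the indices $i\le n$ with $\|y_i-y_1\|\le R_n$, choose the least minimizer of
$$\Psi_n(i)=\ell_n(y_i)+\big[\|g_i\|-d_n(f(y_i))\big]_+.$$
Output $x_n=y_i$, increase $n$ by one, and return to **Step 1**.

---

**Theorem 2** *Assume (C1)–(C5). Suppose that $C\subset V$ and that closed bounded subsets of $C$ are compact; for example, $\dim H<\infty$ and $V=H$. Then the sequence generated by Algorithm 2 converges strongly to $p$.*

*Proof* Here $S_V=S$. The functions $\ell_n$ are continuous and increase with $n$. Hence (11) shows that, whenever $\xi_k\to\xi$ in $C$ and $n_k\to\infty$,
$$\liminf_{k\to\infty}\ell_{n_k}(\xi_k)\ge\ell(\xi)\ge c\operatorname{dist}(\xi,S).\tag{17}$$

We first show that
$$d_n(x)\to\operatorname{dist}(x,S),\quad\forall x\in C.\tag{18}$$
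Taking $y_j$ close to $P_Sx$ and using (11), we get $\limsup_nd_n(x)\le\operatorname{dist}(x,S)$. The points attaining the minimum in $d_n(x)$ are therefore bounded. Along any subsequence on which they converge, say to $\xi$, (17) shows that the lower limit of $d_n(x)$ is at least
$$\|x-\xi\|+\operatorname{dist}(\xi,S)\ge\operatorname{dist}(x,S).$$
By compactness, (18) follows.

Next,
$$\|p-y_1\|\le\|P_Sf(p)-P_Sy_1\|+\operatorname{dist}(y_1,S)\le\rho\|p-y_1\|+\|g_1\|+\ell(y_1)/c.$$
Thus $R_n$ increases to a finite limit that is at least $1+\|p-y_1\|$. In particular, $\{x_n\}$ is bounded, and every index $i$ with $\|y_i-p\|<1$ is eventually admissible. By (18),
$$\lim_{n\to\infty}\Psi_n(i)=\ell(y_i)+\big[\|f(y_i)-y_i\|-\operatorname{dist}(f(y_i),S)\big]_+.$$
The right side is arbitrarily small when $y_i$ is close to $p$. So the minimal values in Step 3 tend to zero.

Let $\xi$ be a cluster point of $\{x_n\}$. By (17), $\xi\in S$. Since each $d_n$ is $1$-Lipschitz, (18) gives $\|f(\xi)-\xi\|\le\operatorname{dist}(f(\xi),S)$. Hence $\xi=p$, and compactness yields $x_n\to p$. $\square$

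### 3.3 Sharpness of the threshold

By a *deterministic method* we mean any rule that chooses $y_n$ as a function of $b_1,\dots,b_{n-1}$ and outputs $x_n$ as a function of $b_1,\dots,b_n$. Its memory and computing power are unrestricted.

**Theorem 3** *Let $C=H=\mathbb R^2$. For every deterministic method there are a uniformly continuous pseudo-monotone operator $A$ with $S\ne\emptyset$ and answers satisfying*
$$\|b_n-Ay_n\|\le\tfrac1{\sqrt2}\|Ay_n\|,\quad\forall n,\tag{19}$$
*for which $\{x_n\}$ does not converge to a point of $S$.*

*Proof* We construct the answers first and the operator afterwards. Write points as $(\xi,t)$. Start with $I_0=[-1,1]$ and $k_1=1$, and put $\lambda(\xi)=1$ and $\mu(\xi)=0$ for $|\xi|\ge1$.

Suppose that the method has chosen $y_n=(\xi_n,t_n)$. Take a nondegenerate closed interval $I_n\subset\operatorname{int}I_{n-1}$, of length at most $2^{-n}$, that does not contain $\xi_n$. At both endpoints of $I_n$ set
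$$\lambda=2^{-n},\qquad\mu=(-1/2)^{k_n}.$$
Extend $\lambda$ and $\mu$ affinely across the two components of $I_{n-1}\setminus\operatorname{int}I_n$. The function
$$\psi(\xi,t)=e^{-\xi^2-t^2}\Big(\lambda(\xi)+\big|\,|\mu(\xi)|\,t-\mu(\xi)\big|\Big)$$
is now defined and positive at $y_n$.

Let $\eta_n=1$ if $\xi_n$ lies to the right of $I_n$, and $\eta_n=-1$ otherwise. Let $\eta_n'=1$ if $t_n\ge(-1)^{k_n}$, and $\eta_n'=-1$ otherwise. We answer
$$b_n=\tfrac12\psi(y_n)(\eta_n,\eta_n').$$
Let $x_n^{(2)}$ be the second coordinate of the resulting output. Put $k_{n+1}=k_n+1$ if $(-1)^{k_n}x_n^{(2)}\ge\frac12$, and $k_{n+1}=k_n$ otherwise.

The intervals shrink to a point $\xi^*$. We have $\xi_n\ne\xi^*$ and $\eta_n=\operatorname{sign}(\xi_n-\xi^*)$ for all $n$. Set $\lambda(\xi^*)=0$ and $\mu(\xi^*)=\lim_n(-1/2)^{k_n}$. Then $\lambda$ and $\mu$ are bounded and continuous on $\mathbb R$. So $\psi$ is continuous, tends to zero at infinity, and is positive off the line $\xi=\xi^*$.

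In each case below we find a continuous monotone map $B$ that has the same zeros as $\psi$ and satisfies
$$\eta_nB_1(y_n)\ge0,\qquad\eta_n'B_2(y_n)\ge0,\quad\forall n.\tag{20}$$
Given such a map, define $A=\psi B/\|B\|$ off the zeros of $\psi$, and $A=0$ on them. Then $A$ is pseudo-monotone, and $S$ is the zero set of $\psi$. Since $\|A\|=\psi$, the operator is continuous and tends to zero at infinity, so it is uniformly continuous.

By (20), $\langle b_n,Ay_n\rangle\ge\frac12\psi(y_n)^2$. Therefore
$$\|b_n-Ay_n\|^2\le\big(\tfrac12-1+1\big)\psi(y_n)^2=\tfrac12\|Ay_n\|^2,$$
which is (19).

**Case 1** $k_n\to\infty$. Then $\psi$ vanishes exactly on the line $\xi=\xi^*$, and $B(\xi,t)=(\xi-\xi^*,0)$ has the required properties. Each of the inequalities $x_n^{(2)}\ge\frac12$ and $x_n^{(2)}\le-\frac12$ holds infinitely often, so $\{x_n\}$ diverges.

**Case 2** $k_n=k$ for all $n\ge N$. Put $t^*=(-1)^k$. Then $\psi$ vanishes only at $(\xi^*,t^*)$. Choose $\omega>0$ so small that
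$$(\xi_n-\xi^*)^2\ge\omega\big(1+(t_n-t^*)^2\big),\quad\forall n<N.\tag{21}$$
Consider the convex function
$$G(\xi,t)=\max_{0\le\chi\le1}\big\{\chi(\xi-\xi^*)^2+(1-\chi)\omega(t-t^*)^2+\omega\chi(1-\chi)\big\}.$$
The maximum is attained at
$$\chi(\xi,t)=P_{[0,1]}\Big(\frac12+\frac{(\xi-\xi^*)^2-\omega(t-t^*)^2}{2\omega}\Big).$$
With this value of $\chi$, the vector
$$B(\xi,t)=2\big(\chi\,(\xi-\xi^*),\ (1-\chi)\,\omega\,(t-t^*)\big)$$
is a subgradient of $G$. Thus $B$ is monotone and continuous.

If $\chi=1$ then $\xi\ne\xi^*$, and if $\chi=0$ then $t\ne t^*$. It follows that $B$ vanishes exactly at $(\xi^*,t^*)$. For $n\ge N$, (20) follows from the definition of the signs. For $n<N$, (21) gives $\chi(y_n)=1$, so $B_2(y_n)=0$ and (20) holds again.

Finally, $t^*x_n^{(2)}<\frac12$ for all $n\ge N$. Hence $\{x_n\}$ does not converge to the only solution $(\xi^*,t^*)$. $\square$

## 4 Examples

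We give two analytical examples. The first shows that method (2) does not tolerate relative errors.

**Example 1** Fix $\sigma\in(0,1)$ and any admissible $\gamma,l,\mu,\beta_n$ in (2), so that $\beta_n\in(0,1)$ and $\beta_n\to0$. Take $\alpha_n=0$, $f=0$ and $x_1\ne0$. Identify $C=H=\mathbb R^2$ with $\mathbb C$, put $\omega=\sigma/\gamma^2$, and let $Ax=\mathrm i\omega x$. This operator is linear and monotone, and $S=\{0\}$.

Suppose that an evaluation at $x$ returns $bx$, where $b=\omega(\mathrm i-\sigma)$. The relative error is exactly $\sigma$. Since $\operatorname{Re}b<0$, the line search accepts $\tau_n=\gamma$. The value returned at $y_n$ is then $mx_n$, where
$$m=b(1-\gamma^2b),\qquad\operatorname{Re}m=-\omega\sigma^3<0.$$
The formula for the projection onto a half-space gives
$$x_{n+1}=(1-\beta_n)(1-\lambda m)x_n,\qquad\lambda=\frac{\mu\gamma^2|b|^2}{2|m|^2}>0.$$
As $|1-\lambda m|>1$, we get $\|x_n\|\to\infty$. With the same errors, Algorithms 1 and 2 converge to $0$ whenever $\sigma<1/\sqrt2$.

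The second example shows that a term of order $\sigma D$ in (13) is unavoidable in general Hilbert spaces.

**Example 2** Let $C=H$ be non-separable, $f=0$ and $\sigma=\sin\theta\in(0,1)$. Fix a unit vector $a$, and run any deterministic method with the answers $b_n=(\langle a,y_n\rangle-1)a$. Choose a unit vector $e$ orthogonal to $a$ and to every $y_n$, and put
$$a_\pm=a\pm(\tan\theta)e,\qquad A_\pm x=(\langle a_\pm,x\rangle-1)a_\pm.$$
Both operators are affine, continuous and monotone, and $\|b_n-A_\pm y_n\|=\sigma\|A_\pm y_n\|$. Their viscosity solutions are $p_\pm=(\cos^2\theta)a_\pm$. Thus $D=\cos\theta$ and $\|p_+-p_-\|=2\sigma D$. For at least one of the two problems,
$$\limsup_{n\to\infty}\|x_n-p_\pm\|\ge\sigma D.$$
For comparison, when $\rho=0$ and $\sigma<\frac12$, the right side of (13) tends to $2\sigma D/(1-2\sigma)$ as $\varepsilon\downarrow0$.

## 5 Conclusions

Solvable continuous pseudo-monotone variational inequalities admit a strongly convergent deterministic method at a known relative error level $\sigma$ exactly when $\sigma<1/\sqrt2$. The limit obtained in [6] is recovered without uniform or weak continuity when $\sigma=0$, and for every $\sigma<1/\sqrt2$ in finite dimensions. Our methods are exhaustive and have no rate estimate. We have not determined whether an efficient method reaches the same threshold, or whether $p$ can be found exactly for $\sigma>0$ in separable infinite-dimensional spaces.
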